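# Coarse Correlated Equilibria of First-Price Auctions with Randomizing Value Maximizers Are PPAD-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coarse correlated equilibrium (CCE) is the usual solution concept for auctions played by learning agents. We ask whether one can be computed in the generalized first-price (GFP) sponsored shopping auction of Galgana, Golrezaei, and Teng. In that model, advertisers bid through multipliers, and value maximizers may randomize subject to an expected return-on-investment (ROI) constraint. If value maximizers can deviate only to one constant multiplier, bidding their valuations is optimal and the problem is easy.

Our main finding is that mixing two multipliers makes it intractable. Computing a CCE is PPAD-complete at a small constant tolerance, already with one slot, only value maximizers, and finitely supported correlated valuations. Hardness also holds for a single auction with fixed valuations, when the numbers of identical ads and slots are written in binary. Unless PPAD is tractable, no efficient learning procedure therefore reaches a CCE on all instances, even if the platform coordinates every autobidder. On the positive side, when incentives and ROI may both be violated by an arbitrarily small tolerance, a CCE always exists. On explicitly listed instances, one can be found in polynomial time if the number of value maximizers is fixed.

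*Key words:* autobidding; first-price auctions; coarse correlated equilibrium; PPAD

## 1. Introduction

Picture a retailer who asks an autobidder to buy as much value as possible without paying more than that value. The autobidder multiplies her valuations by a single number and submits the results to a first-price auction. Its task looks trivial. A multiplier above one violates the ROI constraint, and a multiplier below one gives up value. If all advertisers reason this way, they bid their valuations and the outcome is efficient (Deng et al. 2021). This simplicity sets first prices apart from second prices, under which autobidding equilibria are PPAD-hard to compute (Chen et al. 2024, Li and Tang 2024).

Galgana et al. (2026) point out that this reasoning overlooks randomization. ROI must hold only on average, so an advertiser can save with a low multiplier and spend the savings with a high one. They allow such deviations in their definition of CCE and prove that every CCE of GFP attains a 0.4569 fraction of the optimal welfare. They also prove this guarantee for primal–dual learners, who need only do as well as multiplier one. They do not claim that these learners approach a CCE. This leaves a basic question.

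*Can autobidders, or a platform that runs all of them, find a coarse correlated equilibrium of the first-price auction at all?*

There are good reasons to expect that they can. The ROI constraint has a simple form, since payment is the multiplier times the acquired value. First-price pacing equilibria are computable by convex programming (Conitzer et al. 2022). Moreover, first-price auctions have many coarse equilibria (Feldman et al. 2016), and any one of them would do. We show that the answer is nevertheless no.

**Model overview.** Advertisers own ads, which are ranked by bid and pay their own bids per click. A quasi-linear (QL) advertiser maximizes value minus payment. A value-maximizing (VM) advertiser maximizes value subject to expected ROI. Valuations are fixed or drawn from a finite joint distribution. In an $\varepsilon$-CCE, each advertiser's incentive and ROI conditions may fail by an $\varepsilon$ fraction of the value she would obtain with no competitors.

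### 1.1. Contributions

**Table 1** Computing an $\varepsilon$-CCE of GFP.

| Setting | Conclusion | Result |
|---|---|---|
| One slot, all-VM, correlated valuations | PPAD-complete for a constant $\varepsilon$ | Thm. 1 |
| Any instance, any $\varepsilon>0$ | An $\varepsilon$-CCE exists | Thm. 2 |
| Fixed valuations, all-VM, multiplicities in binary | PPAD-hard for a constant $\varepsilon$ | Thm. 3 |
| Explicit instance with $k$ VM advertisers | Time $(2/\varepsilon)^{O(k+1)}$ times a polynomial | Thm. 4 |

**Two multipliers suffice for hardness.** Theorem 1 uses only deviations that mix two multipliers in $[1/2,4]$, chosen without looking at valuations. The equilibrium itself may use any multipliers and any correlation.

**Approximate equilibria exist.** Galgana et al. (2026) show that an exact CCE can fail to exist when equilibrium multipliers are confined to an interval. Without that confinement, an approximate CCE always exists (Theorem 2). The obstacle in Theorem 1 is thus purely computational.

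### 1.2. Relationship to Prior Work and Technical Contributions

Yang et al. (2026) rule out efficient no-regret learning for constrained bidders by extracting a PPAD-hard pacing-type equilibrium from their play. Under first prices the pacing equilibrium is easy, so that route is closed. Bernasconi et al. (2025) prove that constrained CCE are PPAD-hard in general games, using constraints designed to equate the marginals of two players. We cannot design constraints, since each VM advertiser has only her ROI constraint.

From second-price reductions (Chen et al. 2024, Li and Tang 2024) we take the idea that surplus on an input good finances the bid on an output good. Two difficulties are new. First, a first-price winner bids just above the loser who sets her price. That loser can therefore buy the good herself, which lets the signal leak away. Second, correlation can make prices random, and then an advertiser's surplus in equilibrium differs from the surplus she can obtain by deviating. Our main technical step (Lemma EC.2) shows that a large pool of VM advertisers facing a nearly deterministic price allows almost no leak and produces a nearly deterministic price itself. We then build a filter that supplies such a price.

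### 1.3. Extensions

Multi-item demand lets one auction with fixed valuations imitate many separate auctions, which gives Theorem 3. Both hardness results constrain learning dynamics (Corollary 1). Finally, Theorem 4 shows that the difficulty comes from the number of VM advertisers alone.

### 1.4. Organization

Section 2 reviews related work and Section 3 defines the model. Section 4 states the main results with proof overviews, Section 5 gives the extensions, and Section 6 concludes. Complete proofs are in the electronic companion.

## 2. Related Work

### 2.1. Closest Related Work

**Table 2** Closest PPAD-hardness results.

| Paper | Game | Hard task |
|---|---|---|
| Li and Tang (2024) | Second price, VM | Autobidding equilibrium |
| Bernasconi et al. (2025) | General games with designed constraints | CCE, with inverse-polynomial constraint tolerance |
| Yang et al. (2026) | Repeated bidding with budgets or ROI | Low regret for all, through a pacing-type equilibrium |
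| Chen et al. (2026) | First price, QL, correlated prior | Mixed Bayes–Nash equilibrium |
| This paper | First price, VM | CCE, with constant tolerances |

Like Chen et al. (2026), we encode many small auctions in one correlated prior. Their hardness needs independent play, since no-regret learning finds an approximate CCE of their unconstrained game. To our knowledge, Theorem 1 is the first hardness result for finding an arbitrary CCE of a single-slot first-price auction.

### 2.2. Autobidding and Learning

Dütting et al. (2026) introduce the sponsored shopping model, and Hansen et al. (2026) study its complexity under generalized second prices. Deng et al. (2024) and Colini-Baldeschi et al. (2026) bound the welfare of first-price equilibria with randomized deviations. For QL bidders using multipliers in simultaneous first-price auctions, deciding whether a pure equilibrium exists is NP-complete (Filos-Ratsikas et al. 2026).

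Mannor et al. (2009) show that a single learner facing an adversary cannot in general match the best feasible strategy in hindsight. That result does not settle our question, in which all learners may cooperate.

## 3. Model

### 3.1. The Auction

We follow Galgana et al. (2026). There are $N$ advertisers and $M$ slots with click-through rates (CTRs) $1=c_1\ge\dots\ge c_M\ge0$. A *query* gives each advertiser $n$ a valuation vector $v_{n,1}\ge\dots\ge v_{n,M}\ge0$. One of $Q$ queries is drawn according to given probabilities. Valuations are *fixed* if $Q=1$.

Advertiser $n$ observes her own valuation vector, and her *strategy* maps it to a multiplier $\alpha_n\ge0$. Her $j$th ad bids $\alpha_nv_{n,j}$. Slots are assigned in bid order, with ties broken by advertiser index and then by ad index. Her acquired value is the CTR-weighted valuation of her displayed ads, and it is nondecreasing in $\alpha_n$. Under GFP she pays $\alpha_n$ times this value.

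We write $V_n$ and $P_n$ for her value and payment averaged over queries. Her *standalone value* is $\bar V_n=\mathbb E[\sum_jc_jv_{n,j}]$, which we assume is positive. Always $V_n\le\bar V_n$.

### 3.2. Approximate Equilibria

Let $\sigma$ be a distribution over strategy profiles, independent of the query. A *deviation* is a possibly random strategy drawn independently of the profile and the query. It is *feasible* if its expected payment is at most its expected value.

**Definition 1 ($\varepsilon$-CCE).** The distribution $\sigma$ is an $\varepsilon$-CCE if the following hold.

- (i) No deviation of a QL advertiser $n$ raises $\mathbb E[V_n-P_n]$ by more than $\varepsilon\bar V_n$.
- (ii) Every VM advertiser $n$ satisfies $\mathbb E[P_n]\le\mathbb E[V_n]+\varepsilon\bar V_n$.
- (iii) No feasible deviation of a VM advertiser $n$ raises $\mathbb E[V_n]$ by more than $\varepsilon\bar V_n$.

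At $\varepsilon=0$ this is the Bayesian CCE of Galgana et al. (2026), and with fixed valuations it is their CCE.

**Definition 2 (Weak $\varepsilon$-CCE).** A *two-point deviation* randomizes between a multiplier $\alpha^-\in[1/2,1]$ and a multiplier $\alpha^+\in[1,4]$, regardless of valuations. A *weak $\varepsilon$-CCE* is defined as above, with (iii) required only for feasible two-point deviations.

### 3.3. The Computational Problem

An *explicit* instance lists the CTRs, objectives, queries, and probabilities, with rational numbers throughout. The output is a finite mixture of distributions under which multipliers are independent and have finite rational support. This format includes the empirical distribution of any history of play.

PPAD is the class of search problems for which computing an approximate Nash equilibrium is complete. Its complete problems are believed to have no polynomial-time algorithms.

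## 4. Results

### 4.1. Hardness

**Theorem 1.** *There is an absolute constant $\varepsilon^*>0$ such that computing an $\varepsilon^*$-CCE of an explicit GFP instance is PPAD-complete. Hardness holds even for weak $\varepsilon^*$-CCE, with one slot, all-VM advertisers, and correlated valuations under which each advertiser has only two positive valuations, both in $[1,2]$.*

Two multipliers are necessary. A constant multiplier that acquires positive value is feasible only if it is at most one, so multiplier one is optimal among constant multipliers. Against such deviations, every instance in Theorem 1 has an efficient equilibrium in which advertisers bid their valuations.

*Proof Overview.* We reduce from Pure-Circuit (Deligkas et al. 2022). The building block is a *pool* of $K$ VM advertisers, where $K$ is a large constant.

**Earning and spending.** Each member has her own *earning query*, where her valuation is $\lambda>1$ and the competing bid $s$ comes from other pools. All members also have valuation one on a common *home query* of weight $w$. A member can save on her earning query with a low multiplier and occasionally take the home query with a high one. Competition within the pool turns the members' savings into a higher home price $t$. If $s<\lambda$ is constant and the pool spends only at home, then $(t-1)w\approx\lambda-s$. A small $w$ thus inverts and amplifies the signal.

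**Leaks.** The price $t$ is the competing bid on the next pool's earning queries. If members bought those queries instead, the amplification would be lost. Comparing the next pool's ROI constraints with its deviations shows that it wins almost all of them, as long as $t$ is nearly deterministic and below its valuation.

**Filtering.** A random $s$ permits only loose conclusions. Small expected surplus forces $t$ close to one, while large expected surplus keeps $t$ above one by a margin with high probability. A second pool, whose valuation lies within that margin, separates these cases. Its price is either almost exactly one or high enough to remove all surplus from a third pool. The third pool thus faces a nearly deterministic price whenever it has anything to spend, and it can amplify.

Three pools give a threshold NOR gate, and gates with two different thresholds give PURIFY. The proof is in EC.1 and EC.2.1. □

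### 4.2. Existence

**Theorem 2.** *For every instance and every $\varepsilon>0$, GFP has an $\varepsilon$-CCE in which advertisers randomize independently. For explicit instances with $1/\varepsilon$ given in unary, finding one is in PPAD.*

*Proof Overview.* We use the standard Lagrangian treatment of ROI constraints (Aggarwal et al. 2019). Each VM advertiser maximizes $V_n-\rho_nP_n$, and an auxiliary player chooses $\rho_n$ to penalize overspending. Keeping $\rho_n$ away from zero bounds the useful multipliers. Keeping it away from one converts small regret in this payoff into small regret in value. The proof is in EC.2.2. □

## 5. Extensions

### 5.1. Fixed Valuations

In a *compact* instance, identical ads and identical slots are listed once, together with their number in binary.

**Theorem 3.** *The constant $\varepsilon^*$ can be chosen so that computing a weak $\varepsilon^*$-CCE is PPAD-hard for compact GFP instances with fixed valuations and all-VM advertisers.*

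*Proof Overview.* Each query becomes a block of identical ads and a block of slots. Later blocks have far more ads, with far lower valuations and CTRs, so that every block carries the weight of its query. Unless multipliers are extreme, different blocks hardly compete. The number of slots is exponential in the number of queries, which is why we need the compact encoding. The proof is in EC.3.1. □

### 5.2. Repeated Auctions

A *learning procedure* chooses a strategy profile in each round, in time polynomial in the instance size and the round number. It may randomize, know the whole instance, and coordinate all advertisers.

**Corollary 1.** *Suppose PPAD has no randomized polynomial-time algorithm. Then no learning procedure produces, within polynomially many rounds and with probability at least $1/2$, an empirical distribution that is a weak $\varepsilon^*$-CCE on every instance of Theorem 1. The same holds for the instances of Theorem 3.*

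In contrast, on a fixed multiplier grid, the learners of Galgana et al. (2026, Lemma EC.7) satisfy ROI and match multiplier one up to expected error $O(T^{-1/4})$ after $T$ rounds. Relative to each advertiser's payoff bound, that rate does not depend on $N$. Corollary 1 shows that their benchmark cannot be enlarged to two-point deviations.

### 5.3. Few Value Maximizers

**Theorem 4.** *For $\varepsilon\in(0,1)$, an $\varepsilon$-CCE of an explicit instance with $k$ VM advertisers and any number of QL advertisers can be computed in time $(2/\varepsilon)^{O(k+1)}$ times a polynomial in the instance size.*

*Proof Overview.* For fixed penalties $\rho$, no-regret learning finds a CCE of the penalized game. Mixtures of the CCE found at nearby penalties remain approximate CCE. We can therefore interpolate over a $k$-dimensional grid and search it for a fixed point. The proof is in EC.3.3. □

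## 6. Conclusion

Approximate CCE of GFP always exist, but with correlated valuations or compactly listed ads they are PPAD-hard to find. The hardness requires many value maximizers, and it appears as soon as each can mix two multipliers.

### 6.1. Managerial Insights

**Choice of benchmark.** A platform can promise every value maximizer, on average, the value of bidding her valuations. In the worst case it cannot also promise all of them that no alternation between two multipliers would have done better. Welfare guarantees that use only the first promise therefore apply to outcomes that can actually be reached.

**Open questions.** Our constant $\varepsilon^*$ is very small, and we do not know the largest tolerance at which hardness holds. We also leave open the complexity for independent valuations, and for fixed valuations with explicitly listed slots.

---

# Electronic Companion

## EC.1. Preliminaries and Technical Lemmas

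### EC.1.1. Pool Networks

A *pool network* is a finite set of disjoint pools, each with $K$ VM members. Pool $F$ has parameters $\lambda_F\in(1,2]$ and $w_F\in(0,1]$ with $\lambda_F-1\le2w_F$. It has one or two *input pools* other than itself, and it is an input of at most two pools. Each pool $F$ contributes the following weighted queries.

- One *home query* of weight $w_F$, on which every member of $F$ has valuation one.
- For each member, one *earning query* of weight $1/K$. On it, that member (the *owner*) has valuation $\lambda_F$, and every member of an input pool of $F$ has valuation one.

All other valuations are zero. Write $\omega_q$ for the weight of query $q$ and $v_{n,q}$ for advertiser $n$'s valuation on it. The *unit queries* of $F$ are those on which its members have valuation one. Their total weight is at most 3. Since strategies depend only on own valuations, a member places the same *unit bid* on all of them.

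An allocation rule assigns shares $x_{n,q}\ge0$ with $\sum_nx_{n,q}\le1$, as a function of the strategy profile. We call it *admissible* if, whenever the highest bid on a query is at least one, a single highest bidder receives that entire query. Allowing arbitrary shares below one will be useful in EC.3.1. With bids $b_{n,q}$, put
$$V_n=\sum_q\omega_qv_{n,q}x_{n,q},\qquad P_n=\sum_q\omega_qb_{n,q}x_{n,q}.$$

A distribution over strategy profiles is *stable* if, for every advertiser $n$,

- (S1) $\mathbb E[P_n]\le\mathbb E[V_n]+K^{-2}$, and
- (S2) every feasible two-point deviation has expected value at most $\mathbb E[V_n]+K^{-2}$.

### EC.1.2. The Behavior of One Pool

Fix an admissible rule and a stable distribution, and let $\eta=K^{-1/3}$. Our networks use a fixed finite set of parameter pairs $(\lambda,w)$. All constants in $O(\cdot)$, and all requirements that $K$ be large, depend only on that set.

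For one pool, with its subscript suppressed, define the following random variables.

- $t$ is the highest unit bid of its members.
- $s$ is the largest value of $t$ among its input pools.
- $W\in[0,3]$ is the weight of unit queries allocated to its members.
- $x\in[0,1]$ is the weight of its earning queries allocated to their owners.

The members' total value is $W+\lambda x\le5$. The pool's *surplus* $a$ and *price* $p$ are the numbers
$$a=\mathbb E\big[(\lambda-\max\{s,1\})_+\big]\in[0,\lambda-1],\qquad p=\sup\{z:\Pr(t<z)\le\eta\}.$$
By definition, $\Pr(t<p)\le\eta<\Pr(t<p+\eta)$.

**Lemma EC.1.** *For large $K$, every pool satisfies $1\le p\le4-\eta$ and*
$$\mathbb E[(t-1)W]\le\mathbb E[(\lambda-s)x]+O(\eta),\tag{1}$$
$$\mathbb E|t-1|\le a/w+O(\eta),\tag{2}$$
$$(p-1)\,\mathbb E[W+\lambda x]\ge\Pr(s<r)\,(\lambda p-r)-O(\eta)\quad\text{for all }r\in[1,\lambda],\tag{3}$$
$$p\ge1+a^2/20-O(\eta).\tag{4}$$

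*Proof.* **Bids are rarely below one.** Multiplier one is a feasible deviation, and it wins the home query whenever $t<1$. Summing (S2) over members gives $Kw\Pr(t<1)\le5+1/K$. Hence $\Pr(t<1)\le\eta$ for large $K$, so $p\ge1$. The same bound for an input pool gives $\Pr(s<1)\le\eta$.

**Inequality (1).** If $t\ge1$, every unit query goes to a highest bidder. A member who wins one then pays $t$ per unit of weight. Also $W\ge w$, because a member wins the home query. If $s\ge1$, an owner who wins her earning query pays at least $s$ per unit of weight. Payments are nonnegative, so the members' total payment is always at least
$$tW+sx-3\cdot\mathbf 1\{t<1\}-\mathbf 1\{s<1\}.$$
By (S1), its expectation is at most $\mathbb E[W+\lambda x]+1/K$. This gives (1).

**Inequality (2).** The left side of (1) is at least $w\,\mathbb E(t-1)_+-3\eta$, and $\mathbb E[(\lambda-s)x]\le a+\eta$. Together with $\mathbb E(1-t)_+\le\eta$, this gives (2). Since $(p-1)(1-\eta)\le\mathbb E|t-1|$ and $a/w\le2$, we obtain $p\le3+O(\eta)\le4-\eta$.

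**Inequality (3).** Fix a member and set $\alpha^-=r/\lambda$ and $\alpha^+=p+\eta$. Let $V^-$ and $V^+$ be her expected values at these constant multipliers. At $\alpha^-$ she wins her earning query whenever $s<r$. At $\alpha^+$ she wins the home query whenever $t<p+\eta$. Thus
$$V^-\ge\ell:=\lambda\Pr(s<r)/K,\qquad V^+\ge w\eta.$$
Let her use $\alpha^+$ with the probability $\theta$ defined by
$$(1-\theta)(1-\alpha^-)\,\ell=\theta(\alpha^+-1)V^+,$$
and $\alpha^-$ otherwise. Payment equals multiplier times value and $V^-\ge\ell$, so this deviation is feasible. Its value is at least
$$(1-\theta)\ell+\theta V^+=(1-\theta)\,\ell\,\frac{\alpha^+-\alpha^-}{\alpha^+-1}.$$
Because $(1-\alpha^-)\ell\le1/K$ and $(\alpha^+-1)V^+\ge w\eta^2$, we have $\theta\le\eta/w$. Summing (S2) over members therefore gives
$$(\alpha^+-1)\big(\mathbb E[W+\lambda x]+1/K\big)\ge(1-\eta/w)\Pr(s<r)\,(\lambda\alpha^+-r).$$
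Replacing $\alpha^+$ by $p$ changes each side by $O(\eta)$, which proves (3).

**Inequality (4).** Take $r=\lambda-a/2\ge1$. The variable $(\lambda-\max\{s,1\})_+$ is at most $a/2$ when $s\ge r$, and at most one always. Hence $\Pr(s<r)\ge a/2$. Also $\lambda p-r\ge a/2$. Now (3) gives $5(p-1)\ge a^2/4-O(\eta)$. □

The next lemma treats a nearly deterministic input.

**Lemma EC.2.** *Suppose $\mathbb E|s-s_0|\le\kappa^2$ for numbers $s_0\ge1$ and $\kappa\ge\eta$ with $s_0+\kappa\le\lambda$. Then*
$$(p-1)\,\mathbb E[W]\ge\lambda-s_0-O(\kappa),\qquad\mathbb E|t-p|=O(\kappa),\qquad(\lambda-s_0)\,\mathbb E[1-x]=O(\kappa).$$

*Proof.* Markov's inequality gives $\Pr(s<s_0+\kappa)\ge1-\kappa$. With $r=s_0+\kappa$, inequality (3) becomes
$$(p-1)\,\mathbb E[W+\lambda x]\ge\lambda p-s_0-O(\kappa).\tag{5}$$
The first claim follows because $x\le1$.

Inequality (1) gives $\mathbb E[(t-1)W]\le(\lambda-s_0)\mathbb E[x]+O(\kappa)$. Subtracting (5) yields
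$$\mathbb E[(t-p)W]+(\lambda p-s_0)\,\mathbb E[1-x]\le O(\kappa).$$
We have $W\ge w$ whenever $t\ge p$, and $\Pr(t<p)\le\eta$. The first term is therefore at least $w\,\mathbb E(t-p)_+-12\eta$. The second is at least $(\lambda-s_0)\mathbb E[1-x]\ge0$. Finally $\mathbb E(p-t)_+\le4\eta$. The two remaining claims follow. □

## EC.2. Proofs for Section 4

### EC.2.1. Proof of Theorem 1

Membership in PPAD follows from Theorem 2, so we prove hardness.

**Pure-Circuit.** An instance consists of nodes and gates, with each node the output of exactly one gate. A solution assigns each node a value in $\{0,1,\bot\}$ so that the following hold.

- **NOT and NOR** have one and two inputs, respectively. The output is 0 if some input is 1, and it is 1 if all inputs are 0.
- **PURIFY** has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

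Finding a solution is PPAD-complete, even when each node is an input of exactly one gate (Deligkas et al. 2022, Corollary 2.3).

**Threshold nodes.** We give every node $v$ a set of predecessors and a threshold $\tau_v\in\{1/2,1/800\}$.

- The output of a NOT or NOR gate has the gate's inputs as predecessors, and threshold $1/2$.
- For a PURIFY gate with input $u$ and outputs $v,v'$, add a node $\bar u$ with predecessor $u$ and threshold $1/2$. Both $v$ and $v'$ have the single predecessor $\bar u$, with $\tau_v=1/2$ and $\tau_{v'}=1/800$.

Each node is then a predecessor of at most two nodes.

**The network.** Let $h(z)=z^2/25$. For a node $v$ with threshold $\tau$, put $d=h(h(\tau)/2)$ and create three pools.

| Pool | Role | Input pools | $\lambda$ | $w$ |
|---|---|---|---|---|
| $Y_v$ | Filter | $X_u$ for each predecessor $u$ | $1+h(\tau)$ | $1$ |
| $Z_v$ | Amplifier | $Y_v$ | $1+d$ | $d/2$ |
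| $X_v$ | Output | $Z_v$ | $2$ | $1$ |

This is a pool network with five parameter pairs. Write $a_v\in[0,1]$ for the surplus of $X_v$.

**Lemma EC.3.** *Under any admissible rule and stable distribution, the following hold for large $K$ and every node $v$ with threshold $\tau$.*

- *(i) If $a_u\ge\tau$ for some predecessor $u$, then $a_v=O(\eta^{1/4})$.*
- *(ii) If $a_u\le\tau^2/200$ for every predecessor $u$, then $a_v\ge1-O(\eta)$.*

*Proof.* Subscripts $X,Y,Z$ refer to the pools of $v$.

*Part (i).* By (4), the price of $X_u$ is at least $1+h(\tau)=\lambda_Y$ for large $K$. Hence $s_Y\ge\lambda_Y$ with probability at least $1-\eta$, so $a_Y\le\eta$. By (2), $\mathbb E|t_Y-1|=O(\eta)$.

Apply Lemma EC.2 to $Z$, with $s_0=1$ and $\kappa$ a suitable constant times $\eta^{1/2}$. For large $K$ we have $\kappa\le d$, so
$$(p_Z-1)\,\mathbb E[W_Z]\ge d-O(\eta^{1/2}),\qquad\mathbb E|t_Z-p_Z|=O(\eta^{1/2}).\tag{6}$$

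We claim that $p_Z\ge2-O(\eta^{1/4})$. Choose $\kappa'$, a constant times $\eta^{1/4}$, with $\mathbb E|t_Z-p_Z|\le\kappa'^2$. If $p_Z+\kappa'>2$, the claim holds. Otherwise Lemma EC.2 applies to $X$ with $s_0=p_Z$ and gives
$$(2-p_Z)\,\mathbb E[1-x_X]=O(\eta^{1/4}).\tag{7}$$
The unit queries of $Z$ are its home query and the earning queries of $X$, so $W_Z\le d/2+(1-x_X)$. Since $p_Z-1\le1$ in this case, (6) gives
$$\mathbb E[1-x_X]\ge d/2-O(\eta^{1/2})\ge d/4.$$
With (7), this proves the claim. Finally, $a_v\le(2-p_Z)_++\eta=O(\eta^{1/4})$.

*Part (ii).* Note that $\tau^2/200=h(\tau)/8$. Applying (2) to the at most two input pools of $Y$ gives $\mathbb E(s_Y-1)_+\le h(\tau)/4+O(\eta)$. Therefore
$$a_Y\ge h(\tau)-\mathbb E(s_Y-1)_+\ge h(\tau)/2.$$
By (4), $p_Y\ge1+d=\lambda_Z$ for large $K$. Hence $a_Z\le\eta$, and (2) gives $\mathbb E|t_Z-1|=O(\eta)$. It follows that $a_v\ge1-\mathbb E(t_Z-1)_+\ge1-O(\eta)$. □

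**Decoding.** Fix $K$ so large that Lemma EC.3 holds with both error terms at most $\zeta:=(1/800)^2/200$. This $K$ is an absolute constant. Assign node $v$ the value 1 if $a_v\ge1/2$, the value 0 if $a_v\le1/800$, and $\bot$ otherwise.

Since $(1/2)^2/200=1/800$, Lemma EC.3 shows that all NOT and NOR gates are satisfied. For a PURIFY gate, it gives three conclusions.

- If $a_{\bar u}\ge1/800$, then $v'$ has value 0. Otherwise $v$ has value 1. So one output always lies in $\{0,1\}$.
- If $u$ has value 1, then $a_{\bar u}\le\zeta$, and both outputs have value 1.
- If $u$ has value 0, then $a_{\bar u}\ge1-\zeta$, and both outputs have value 0.

Thus every stable distribution yields a solution. Each $a_v$ is the expectation of a function of the maximum of $K$ bids, so it is computable in polynomial time from our output format.

**The auction.** Let $\Omega=\sum_q\omega_q$. Take one slot, and draw query $q$ with probability $\omega_q/\Omega$. The GFP allocation is admissible. Values and payments are those of the network divided by $\Omega$, and $\bar V_n\le5/\Omega$. For any $\varepsilon^*\le K^{-2}/5$, every weak $\varepsilon^*$-CCE is therefore stable. Each advertiser's positive valuations are 1 and her pool's $\lambda$. □

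### EC.2.2. Proof of Theorem 2

Choose $\delta\le\min\{\varepsilon/6,1/4\}$ as large as possible with $1/\delta$ an integer. Let $G=\{0,\delta^2,2\delta^2,\dots,1/\delta\}$. Measure $V_n$ and $P_n$ in units of $\bar V_n$, and write $D_n=\mathbb E[P_n-V_n]$.

**Lemma EC.4.** *Let $\sigma$ use multipliers in $G$. Let $\rho_n=1$ for QL advertisers and $\rho_n\in[\delta,1-\delta]$ for VM advertisers. Suppose that*

- *(C1) no strategy with multipliers in $G$ raises $\mathbb E[V_n-\rho_nP_n]$ by more than $\delta^2$, for any $n$, and*
- *(C2) $\rho_nD_n\ge\max\{\delta D_n,(1-\delta)D_n\}-\delta^2$ for every VM advertiser $n$.*

*Then $\sigma$ is a $6\delta$-CCE.*

*Proof.* Fix an advertiser and drop her index. On each query, multiplier $\alpha$ gives penalized payoff $1-\rho\alpha$ times her acquired value. If $\alpha>1/\rho$, multiplier zero does at least as well. Otherwise, rounding $\alpha$ up to $G$ does not lower acquired value, and it costs at most $\delta^2$ in expectation. So no deviation raises the penalized payoff by more than $2\delta^2$. This settles QL advertisers.

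Now let the advertiser be VM, with expected value $V\le1$. Her penalized payoff is $(1-\rho)V-\rho D$.

*ROI.* Suppose $D>0$. If $\rho\le1-2\delta$, then (C2) gives $\delta D\le\delta^2$. Otherwise $\rho\ge1/2$, and comparison with multiplier zero gives $\rho D\le(1-\rho)V+\delta^2\le2\delta+\delta^2$. In both cases $D\le6\delta$.

*Incentives.* A feasible deviation with expected value $V'$ has penalized payoff at least $(1-\rho)V'$. Hence
$$V'-V\le\frac{2\delta^2-\rho D}{1-\rho}\le2\delta+\frac{\rho(-D)_+}{1-\rho}.$$
If $D<0$, then $|D|\le1$, and (C2) gives $(\rho-\delta)|D|\le\delta^2$. For $\rho\le1/2$, the last fraction is at most $2(\delta+\delta^2)\le4\delta$. For $\rho>1/2$, we have $|D|\le4\delta^2$, and the fraction is again at most $4\delta$. □

Consider the following finite game. For each advertiser $n$ and each of her valuation vectors, a *bidding player* chooses a multiplier in $G$. Its payoff is the contribution of that valuation vector to $V_n-\rho_nP_n$. For each VM advertiser, a *penalty player* chooses $\rho_n\in\{\delta,1-\delta\}$ and receives $\rho_n(P_n-V_n)$.

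Take a mixed Nash equilibrium, or an approximate one with error $\delta^2/Q$ per player. Replace each $\rho_n$ by its mean. By independence, (C1) and (C2) hold, so Lemma EC.4 gives existence.

The game has polynomially many players and actions, and its expected payoffs are computable in polynomial time. Indeed, given the query and the owner's multiplier, the number of opposing ads ranked above an ad is a sum of independent counts. Its distribution is obtained by convolution.

Now consider the map that adds each player's vector of expected payoffs to her mixed strategy and projects back to the simplex. It is polynomial-time computable and has a polynomial Lipschitz constant. Its approximate fixed points are approximate Nash equilibria, with a polynomial loss in accuracy. Finding an approximate fixed point of such a map is in PPAD (Etessami and Yannakakis 2010). □

## EC.3. Proofs for Section 5

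### EC.3.1. Proof of Theorem 3

Take the network of EC.2.1, with queries $q=1,\dots,Q$ and total weight $\Omega\le2N$. Let $H\ge20N$ be an integer chosen below, and set
$$m_q=H^{2q}+2NH^{2q-2}\le H^{2q}(1+1/H).$$

**The instance.** There are $M=m_Q$ slots with CTRs
$$c_m=\sum_{q:\,m_q\ge m}\omega_qH^{-q}.$$
Dividing all CTRs by $c_1$ scales values, payments, and standalone values equally, so we ignore this normalization. Whenever $v_{n,q}>0$, advertiser $n$ owns $H^{2q}$ ads with valuation $H^{-q}v_{n,q}$, which we call her *block-$q$ ads*. She has at most $M$ such ads in total, and her remaining ads have valuation zero. Blocks earlier than $q$ contain at most $2NH^{2q-2}$ ads across all advertisers.

Her acquired value is
$$V_n=\sum_q\omega_qH^{-q}\cdot(\text{total valuation of her ads among the first }m_q).$$
Let $y_{n,q}$ count her block-$q$ ads among the first $m_q$. The $q$th term has three parts.

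- Block $q$ contributes $\omega_qv_{n,q}\,y_{n,q}/H^{2q}$.
- Earlier blocks contribute at most $\omega_qH^{-q}\sum_{q'<q}2H^{q'}\le4\omega_q/H$.
- Later blocks contribute at most $\omega_qH^{-q}\cdot m_q\cdot2H^{-q-1}\le4\omega_q/H$.

**An admissible rule.** For a multiplier profile $\alpha$, define shares as follows. If $\max_n\alpha_nv_{n,q}\ge1$, give query $q$ to the maximizer with the lowest index. Otherwise set $x_{n,q}=y_{n,q}/m_q$. This rule is admissible. It is defined only when each advertiser uses one multiplier on all queries, which covers every profile and deviation below. Let $\tilde V_n$ and $\tilde P_n=\alpha_n\tilde V_n$ be the resulting network value and payment.

Call $\alpha$ *moderate* if every multiplier is below $H/2$. We claim that at a moderate profile,
$$0\le y_{n,q}/H^{2q}-x_{n,q}\le1/H.$$
If $\max_n\alpha_nv_{n,q}<1$, this follows from $y_{n,q}\le m_q$ and the bound on $m_q$. Otherwise the winner's block-$q$ ads bid at least $H^{-q}$, which exceeds every bid in a later block. Only ads of earlier blocks can precede them, so all $H^{2q}$ lie among the first $m_q$. Every other advertiser then has $y_{n,q}\le m_q-H^{2q}\le H^{2q-1}$. This proves the claim.

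Consequently, at every moderate profile,
$$\tilde V_n\le V_n\le\tilde V_n+\xi,\qquad\tilde P_n\le P_n,\qquad\text{where }\xi=10\Omega/H\le1.\tag{8}$$
Applying (8) with $\alpha_n=1$ and all other multipliers zero gives $w_{\min}\le\bar V_n\le6$, where $w_{\min}$ is the smallest home weight.

**Removing extreme profiles.** Let $\sigma$ be a weak $\varepsilon$-CCE with $\varepsilon\le1$, and let $\beta$ be the probability that its profile is not moderate. Ranking by bid maximizes the total CTR-weighted bid, so revenue is at least $\alpha_n\bar V_n$ for every $n$. Expected revenue is at most $\sum_n(1+\varepsilon)\bar V_n\le12N$. Hence
$$\beta\le\frac{24N}{Hw_{\min}}.$$
Assume $H$ is large enough that $\beta\le1/2$. Let $\mathbb E'$ denote expectation under $\sigma$ conditioned on moderate profiles. By (8),
$$\mathbb E[V_n]\le\mathbb E'[\tilde V_n]+\xi+6\beta.\tag{9}$$

**Condition (S1).** We have $(1-\beta)\mathbb E'[\tilde P_n]\le\mathbb E[P_n]\le\mathbb E[V_n]+6\varepsilon$. With (9), this gives
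$$\mathbb E'[\tilde P_n]\le\mathbb E'[\tilde V_n]+O(\xi+\beta+\varepsilon).$$

**Condition (S2).** Consider a two-point deviation that is feasible in the network under $\mathbb E'$. Suppose it uses $\alpha^+$ with probability $\theta$, and let $\tilde V^\pm$ be its expected values at $\alpha^\pm$. Let $V^\pm$ be the corresponding expected values in the auction under $\sigma$. Deviating to $\alpha^\pm\le4$ keeps a profile moderate, so $V^\pm\ge(1-\beta)\tilde V^\pm$.

In the auction, use $\alpha^+$ with probability $\theta'=\theta(1-\beta)\tilde V^+/V^+\le\theta$, taking $\theta'=0$ if $V^+=0$. Then
$$\theta'V^+=(1-\beta)\,\theta\tilde V^+,\qquad(1-\theta')V^-\ge(1-\beta)(1-\theta)\tilde V^-.$$
Since $\alpha^-\le1\le\alpha^+$, this deviation is feasible in the auction. Its value is at least $1-\beta$ times that of the network deviation. By Definition 2 and (9), the network deviation has value at most $\mathbb E'[\tilde V_n]+O(\xi+\beta+\varepsilon)$.

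**Parameters.** Take $H$ to be a large constant times $N$, and $\varepsilon^*$ a small constant, so that both errors are at most $K^{-2}$. The conditioned distribution is then stable. It is again a mixture of product distributions, so EC.2.1 decodes it in polynomial time. The instance has polynomially many groups of identical ads and slots, and all its numbers have $O(Q\log H)$ bits. □

### EC.3.2. Proof of Corollary 1

Given a Pure-Circuit instance, build the auction and simulate the procedure. After each round, decode the empirical distribution as in EC.2.1 or EC.3.1, and check whether the result solves the circuit. This finds a solution in polynomial time with probability at least $1/2$. □

### EC.3.3. Proof of Theorem 4

Use $\delta$, $G$, and the normalization of EC.2.2. Divide $[\delta,1-\delta]^k$ into cubic cells of side $\delta^3/2$.

**Solving at the corners.** For each cell corner $\rho$, let the bidding players run exponential weights on their expected penalized payoffs, computed as in EC.2.2 and kept to polynomial precision. These payoffs are bounded by $1/\delta$ in absolute value. By the standard regret bound (Cesa-Bianchi and Lugosi 2006), polynomially many rounds bring every player's average regret below $\delta^2/(2Q)$. The average $\sigma_\rho$ of the resulting product distributions then satisfies (C1) at $\rho$ with error $\delta^2/2$.

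On $G$ we have $0\le P_n\le1/\delta$. Moving $\rho$ within a cell therefore changes the gain from any deviation by at most $\delta^2/2$. That gain is also linear in the distribution. Hence every mixture of a cell's corner distributions satisfies (C1) at every point of the cell.

**A linear program for each cell.** Look for a mixture of the cell's corner distributions such that, for every VM advertiser $n$,

- $D_n\ge0$, unless the cell meets the face $\rho_n=\delta$, and
- $D_n\le0$, unless the cell meets the face $\rho_n=1-\delta$.

Given a solution, choose $\rho_n=\delta$ if $D_n<0$ and $\rho_n=1-\delta$ if $D_n>0$. If $D_n=0$, choose any value in the cell's range. This point lies in the cell and satisfies (C2), so the mixture is an $\varepsilon$-CCE by Lemma EC.4.

**Some program is feasible.** Interpolate the corner distributions multilinearly within each cell. This defines a continuous function $D(\rho)$ on $[\delta,1-\delta]^k$. By Brouwer's theorem, the map that sends $\rho$ to the projection of $\rho+D(\rho)$ onto this cube has a fixed point. At that point, $D_n<0$ implies $\rho_n=\delta$, and $D_n>0$ implies $\rho_n=1-\delta$. Its interpolation weights thus solve the program of a cell that contains it.

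There are at most $(2/\delta^3)^k$ cells, and each program has $2^k$ variables. This gives the stated running time. □
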